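# On Prior Knowledge and the Optimality of Uniform Sampling in A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget best-arm identification with two Bernoulli arms. Wang, Ariu and Proutiere (2024) proved that uniform sampling is admissible: its error exponent cannot be improved on one instance without a loss on another. Their proof uses instances whose two means are arbitrarily close. We ask what happens when the instance is known to lie in a smaller class. For every closed class whose gaps are bounded away from one, we determine exactly the instances on which uniform sampling can be improved with no loss on the class. A single adaptive algorithm improves all of them.

When the learner knows only that the gap $|\mu_1-\mu_2|$ lies in a set $G$, we prove that uniform sampling is admissible if and only if $G$ accumulates at $0$ or at $1$. Thus an algorithm that matches uniform sampling whenever the gap exceeds $0.99$ cannot beat it on any instance. In contrast, if the gap is known to lie in $[0.01,0.99]$, some algorithm never loses and multiplies the exponent by an arbitrarily large factor on some instances. If the gap is known exactly, one algorithm beats uniform sampling on every instance with $\mu_1+\mu_2\ne1$. On these classes, no non-adaptive algorithm can improve on uniform sampling without a loss.

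## 1. Introduction

We consider Fixed-Budget Best-Arm Identification (FB-BAI) with two Bernoulli arms, also called A/B testing. An instance is a pair of means in
$$\Lambda=\{\mu\in(0,1)^2:\mu_1\neq\mu_2\}.$$
Its best arm is denoted by $1(\mu)$ and its *gap* is $|\mu_1-\mu_2|$. In each round $t\le T$, the learner chooses an arm $A_t$ from past observations and sees a Bernoulli reward $X_t$ of mean $\mu_{A_t}$. The learner then returns an arm $\hat\imath$. Algorithms may be randomized and may depend on the budget $T$. We compare them through the error probability $p_{\mu,T}=\mathbb P_\mu[\hat\imath\ne1(\mu)]$ and its exponents
$$\underline E(\mu)=\liminf_{T\to\infty}\frac1T\log\frac1{p_{\mu,T}},\qquad \overline E(\mu)=\limsup_{T\to\infty}\frac1T\log\frac1{p_{\mu,T}}.$$

Uniform sampling splits the budget equally and returns the arm with the larger empirical mean. Answering a question of Qin (2022), Wang, Ariu and Proutiere (2024) showed that an algorithm whose exponent is at least that of uniform sampling on all of $\Lambda$ has the same exponent on all of $\Lambda$. Their argument takes place near the diagonal $\mu_1=\mu_2$. They prove that such an algorithm is *stable*, meaning that it splits the budget evenly along some sequences of instances with vanishing gap, and that stability forbids any gain.

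An experimenter, however, often does not care which arm is returned when the two are nearly equal, and may also know that the effect is not huge. Only a subset of $\Lambda$ then matters. Once small gaps are removed, the stability argument no longer applies. This leads to two questions.

*Question 1.* Does uniform sampling remain admissible when only instances with gap at least $\Delta$ count?

*Question 2.* Which prior knowledge allows an algorithm to dominate uniform sampling, and on which instances does the gain occur?

**Contributions.**

(a) We attach to each instance a *level* and an explicit interval, its *window*. For every closed class whose gaps are bounded away from one, comparing the windows at each level determines exactly where uniform sampling can be improved (Theorem 2.4). The impossibility part holds for arbitrary classes and needs at most four instances per level (Theorem 3.1). The improvements are achieved simultaneously by one algorithm with three batches (Theorem 4.1).

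(b) We settle admissibility for all classes defined by a condition on the gap (Theorem 2.5). The answer to Question 1 is yes, for every $\Delta<1$. An upper bound on the gap is also useless on its own. Any nontrivial lower and upper bounds together make uniform sampling inadmissible. The theorem of Wang et al. (2024) is the case with no condition on the gap.

(c) We show that adaptivity is necessary for these gains (Proposition 5.1). We also find, with a sharp constant, how precisely a small gap must be known for a gain to be possible at a given level (Proposition 5.2).

## 2. Preliminaries and Main Results

This section recalls the exponent of uniform sampling, defines windows, and states the two main theorems.

### 2.1 Performance of Uniform Sampling

Let $d(y,p)$ be the KL divergence between Bernoulli distributions of means $y$ and $p$, and let $\xi(p)=\log\frac p{1-p}$. The difference $d(y,p)-d(y,a)$ is affine in $y$, which gives
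$$d(y,p)=d(y,a)+d(a,p)-\big(\xi(p)-\xi(a)\big)(y-a)\tag{1}$$
for $y\in[0,1]$ and $a,p\in(0,1)$.

The *level* of $\mu$ is the number $\lambda(\mu)$ defined by $\xi(\lambda(\mu))=\frac12(\xi(\mu_1)+\xi(\mu_2))$. It lies strictly between the two means, and $\lambda(\mu)-\frac12$ has the sign of $\mu_1+\mu_2-1$. Uniform sampling has $\underline E=\overline E=g$ (Glynn and Juneja, 2004), where
$$g(\mu)=\frac{d(\lambda(\mu),\mu_1)+d(\lambda(\mu),\mu_2)}2=-\log\Big(\sqrt{\mu_1\mu_2}+\sqrt{(1-\mu_1)(1-\mu_2)}\Big).$$
Summing (1) over the two arms yields
$$d(y,\mu_1)+d(y,\mu_2)=2g(\mu)+2d(y,\lambda(\mu)),\qquad y\in[0,1].\tag{2}$$
So the most likely way for uniform sampling to err is a near tie at the value $\lambda(\mu)$. Since $\sqrt{xy}\ge\min\{x,y\}$, we also have
$$g(\mu)\le-\log\big(1-|\mu_1-\mu_2|\big).\tag{3}$$

**Definition 2.1.** Let $\mathcal M\subseteq\Lambda$. An algorithm is *better than uniform on $\mathcal M$* if $\underline E\ge g$ on $\mathcal M$. Uniform sampling is *admissible on $\mathcal M$* if every such algorithm has $\underline E=g$ on $\mathcal M$. An algorithm is *consistent* if $p_{\mu,T}\to0$ for every $\mu\in\Lambda$, including those outside $\mathcal M$.

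### 2.2 Windows

Let $\mu$ have means $l<h$ and level $a$. Define $q^-(\mu)$ and $q^+(\mu)$ in $(l,h)$ by
$$d(q^-(\mu),l)=d(a,h),\qquad d(q^+(\mu),h)=d(a,l).$$
The *window* of $\mu$ is the open interval $(q^-(\mu),q^+(\mu))$. It does not depend on the order of the arms.

To interpret it, suppose that the arms are tied at $a$ and that uniform sampling would give its last $\tau$ pulls to arm $j$. The tie persists with probability about $e^{-\tau d(a,\mu_j)}$. We could instead give these pulls to the other arm $k$, and return $k$ when their average exceeds a threshold $q\in(l,h)$. This test errs with probability about $e^{-\tau d(q,\mu_k)}$. The window consists of the thresholds for which the exchange is profitable whichever arm is best.

The following lemma is proved in Appendix A.

**Lemma 2.2.** *The functions $q^-$ and $q^+$ are well defined and continuous on $\Lambda$. For instances of level $a$, the following hold.*

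*(i) If $a=1/2$, then $q^-=q^+=1/2$.*

*(ii) If $a\ne1/2$, then $q^-<q^+$, and both lie strictly between $a$ and $1-a$.*

*(iii) Every gap in $(0,1)$ is attained by exactly one instance, up to the order of the arms. Both $q^-$ and $q^+$ tend to $a$ as the gap tends to $0$, and to $1-a$ as the gap tends to $1$.*

### 2.3 Main Results

Write $\mathcal M_a=\{\mu\in\mathcal M:\lambda(\mu)=a\}$.

**Definition 2.3.** A level $a\in(0,1)$ is *locked* in $\mathcal M$ if, for each arm $k\in\{1,2\}$, there are $\mu,\nu\in\mathcal M_a$ with
$$1(\mu)=k,\qquad 1(\nu)\ne k,\qquad q^+(\mu)\le q^-(\nu).$$
Otherwise it is *free*.

Call $\mathcal M$ *symmetric* if it is invariant under exchanging the arms. In a symmetric class, a level is locked exactly when two of its instances have disjoint windows. Call $\mathcal M\subseteq\Lambda$ *regular* if it is closed in $(0,1)^2$ and $\sup_{\mathcal M}|\mu_1-\mu_2|<1$. Every compact subset of $\Lambda$ is regular.

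**Theorem 2.4.** *Let $\mathcal M$ be regular and let $\mu\in\mathcal M$. There is an algorithm that is better than uniform on $\mathcal M$ and has $\underline E(\mu)>g(\mu)$ if and only if $\lambda(\mu)$ is free. A single algorithm achieves this for all such $\mu$. If $\mathcal M$ is symmetric, this algorithm can be chosen consistent.*

For example, $(\frac13,\frac19)$ and $(\frac12,\frac1{17})$ both have level $\frac15$. Their windows are approximately $(0.214,0.216)$ and $(0.251,0.265)$. Uniform sampling is inadmissible on the class formed by either instance and its arm exchange. It is admissible on the class formed by all four.

For a nonempty set $G\subseteq(0,1)$, let $\Lambda_G=\{\mu\in\Lambda:|\mu_1-\mu_2|\in G\}$.

**Theorem 2.5.** *Uniform sampling is admissible on $\Lambda_G$ if and only if $\inf G=0$ or $\sup G=1$. More precisely:*

*(i) If $\inf G=0$ or $\sup G=1$, every algorithm that is better than uniform on $\Lambda_G$ has $\overline E\le g$ on all of $\Lambda$.*

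*(ii) Otherwise, some algorithm is better than uniform on $\Lambda_G$ and has $\sup_{\Lambda_G}\underline E/g=\infty$. Moreover, some consistent algorithm is better than uniform on $\Lambda_G$ and has $\underline E>g$ on all instances of $\Lambda_G$ whose level is close enough to $0$ or $1$.*

*(iii) If $G$ is a single point, some consistent algorithm is better than uniform on $\Lambda_G$ and has $\underline E(\mu)>g(\mu)$ for every $\mu\in\Lambda_G$ with $\mu_1+\mu_2\neq1$.*

Theorem 2.4 follows from Theorems 3.1 and 4.1. Theorem 2.5 is proved in Section 5.

### 2.4 Notation

We write $N_k(t)$ for the number of pulls of arm $k$ in the first $t$ rounds, and $\bar X_k(m)$ for the average of its first $m$ rewards. Whenever an arm $k$ has been specified, $j$ denotes the other arm.

## 3. Locked Levels and Balanced Algorithms

This section proves that no gain is possible at a locked level. The class $\mathcal M$ is arbitrary, and the conclusion also covers instances outside it.

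**Theorem 3.1.** *Let $a$ be locked in $\mathcal M\subseteq\Lambda$. If an algorithm is better than uniform on $\mathcal M$, then $\overline E(\pi)\le g(\pi)$ for every $\pi\in\Lambda$ of level $a$.*

We run the algorithm on rewards whose means change during the experiment. An *environment* draws $X_t$ from a Bernoulli distribution of mean $\theta_t$. Here $\theta_t$ is a function of $T$ and $(A_1,X_1,\dots,X_{t-1},A_t)$, with values in a finite subset of $(0,1)$ that does not depend on $T$. Let $\mathbb Q$ be the resulting law of the interaction, and set
$$K_t(\pi)=\sum_{r\le t}d(\theta_r,\pi_{A_r}).$$

**Lemma 3.2.** *Fix an environment, $\pi\in\Lambda$ and $R\in\mathbb R$. Let $Q_T=\mathbb Q[\hat\imath\ne1(\pi),\ K_T(\pi)\le RT]$.*

*(a) If $R<\underline E(\pi)$, then $Q_T\to0$.*

*(b) If $Q_T\to1$, then $\overline E(\pi)\le R$.*

*Proof.* The sampling and decision rules cancel in the likelihood ratio, so
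$$\log\frac{d\mathbb Q}{d\mathbb P_\pi}=K_T(\pi)+\sum_{t\le T}(X_t-\theta_t)\big(\xi(\theta_t)-\xi(\pi_{A_t})\big).$$
Under $\mathbb Q$, the last sum is a martingale with bounded increments. By Chebyshev's inequality, it exceeds $T^{2/3}$ with probability $O(T^{-1/3})$. Hence
$$Q_T\le e^{RT+T^{2/3}}p_{\pi,T}+O(T^{-1/3}),$$
which gives both claims. ∎

The next property takes the place of stability.

**Definition 3.3.** An algorithm is *balanced at $a$* if, for every $\eta>0$, there is an environment under which, with probability tending to one,
$$|N_1(T)-T/2|+\sum_{t\le T}|\theta_t-a|\le\eta T.\tag{4}$$

### 3.1 Locking Forces Balance

**Lemma 3.4.** *Let $a\ne1/2$ be locked in $\mathcal M$. Every algorithm that is better than uniform on $\mathcal M$ is balanced at $a$.*

*Proof.* For each arm $k$, take instances $\mu^k,\nu^k$ as in Definition 2.3. Set $q_k=\max\{q^+(\mu^k),\nu^k_k\}$. Since $\nu^k_k<a<\mu^k_k$, the point $q_k$ belongs to both $[q^+(\mu^k),\mu^k_k]$ and $[\nu^k_k,q^-(\nu^k)]$. By the definition of $q^\pm$,
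$$d(q_k,w_k)\le d(a,w_j)\qquad\text{for }w\in\{\mu^k,\nu^k\}.\tag{5}$$
Also $q^+(\mu^k)\le q_k\le q^-(\nu^k)$. By Lemma 2.2(ii), both $q_1-a$ and $q_2-a$ have the sign of $\frac12-a$. Take $z$ of this sign with $0<|z|<\min_k|q_k-a|$, and put $b=a+z$.

*The environment.* Let $n=\lceil T/2\rceil$. The first $n$ pulls of each arm have mean $b$. Any further pull of arm $k$ has mean $q_k-z$.

Let $k$ be an arm with the most pulls at time $T$, and let $U=N_k(T)-n\ge0$. Then $N_j(T)\le n-U$. For $w\in\{\mu^k,\nu^k\}$, identity (2) gives
$$
\begin{aligned}
K_T(w)&\le n\,d(b,w_k)+(n-U)\,d(b,w_j)+U\,d(q_k-z,w_k)\\
&=2n\big(g(w)+d(b,a)\big)-U\big[d(b,w_j)-d(q_k-z,w_k)\big].
\end{aligned}\tag{6}
$$

*The cost of extra pulls.* Let $\sigma=\xi(w_k)-\xi(a)=\xi(a)-\xi(w_j)$. By (1),
$$
\begin{aligned}
d(b,w_j)&=d(a,w_j)+d(b,a)+\sigma z,\\
d(q_k-z,w_k)&=d(q_k,w_k)+d(q_k-z,a)-d(q_k,a)+\sigma z.
\end{aligned}
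$$
The terms $\sigma z$ cancel in the difference. By (5) and the convexity of $d(\cdot,a)$, the bracket in (6) is at least
$$d(q_k,a)-d(q_k-z,a)\ge\kappa|z|,\qquad\text{where }\kappa=\min_{i\in\{1,2\}}\frac{d(q_i,a)}{|q_i-a|}>0.$$

*Conclusion.* Put $u=2d(b,a)/(\kappa|z|)$. For large $T$, on the event $U\ge uT$, inequality (6) implies
$$K_T(w)\le\big(g(w)-\tfrac12d(b,a)\big)T\qquad\text{for both }w\in\{\mu^k,\nu^k\}.$$
The returned arm is wrong for one of these two instances. Applying Lemma 3.2(a) to $\mu^1,\nu^1,\mu^2,\nu^2$ and taking a union bound gives $\mathbb Q[U\ge uT]\to0$.

When $U<uT$, the left side of (4) is at most $1+(2u+|z|)T$. Since $d(b,a)=O(z^2)$, we have $u=O(|z|)$. Taking $|z|$ small proves the lemma. ∎

### 3.2 Error Exponent of Balanced Algorithms

**Lemma 3.5.** *Let $\pi,\nu\in\Lambda$ have level $a$ and different best arms, and suppose that $\underline E(\nu)\ge g(\nu)$. If the algorithm is balanced at $a$, or if $a=1/2$, then $\overline E(\pi)\le g(\pi)$.*

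*Proof.* Fix $\gamma\in(0,1)$ and let $m=\lceil\gamma T\rceil$. Let $c>0$ be the smallest of the four numbers $d(a,w_k)$ with $w\in\{\pi,\nu\}$ and $k\in\{1,2\}$. For these $w$,
$$\sum_{t\le T}d(a,w_{A_t})=Tg(w)+\big(N_1(T)-T/2\big)\big(d(a,w_1)-d(a,w_2)\big).\tag{7}$$
Each function $d(\cdot,w_k)$ is bounded on $[0,1]$ and differentiable at $a$. Hence $|d(y,w_k)-d(a,w_k)|$ is at most a constant times $|y-a|$. It follows that (4) implies
$$K_{T-m}(w)\le Tg(w)+C\eta T-cm,$$
where $C$ depends only on $\pi$ and $\nu$. Taking $\eta=c\gamma/(2C)$, we obtain an environment under which, with probability tending to one,
$$K_{T-m}(w)\le\big(g(w)-c\gamma/2\big)T\qquad\text{for }w\in\{\pi,\nu\}.\tag{8}$$
If $a=1/2$, then $w_1+w_2=1$ and the last term of (7) vanishes. In that case (8) holds for every algorithm under the environment $\theta_t\equiv1/2$.

Now modify the environment by setting $\theta_t=\nu_{A_t}$ in the last $m$ rounds. The probability of (8) is unchanged, and $K_T(\nu)=K_{T-m}(\nu)$. By Lemma 3.2(a), the algorithm returns $1(\nu)$ with probability tending to one. This answer is wrong for $\pi$. On the event (8), we also have
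$$K_T(\pi)\le Tg(\pi)+m\max_kd(\nu_k,\pi_k).$$
Lemma 3.2(b) gives $\overline E(\pi)\le g(\pi)+2\gamma\max_kd(\nu_k,\pi_k)$. Let $\gamma\to0$. ∎

*Proof of Theorem 3.1.* Since $a$ is locked, $\mathcal M_a$ contains an instance $\nu$ with $1(\nu)\ne1(\pi)$. Apply Lemma 3.5, using Lemma 3.4 when $a\neq1/2$. ∎

## 4. Outperforming Uniform Sampling at Free Levels

This section proves the converse of Theorem 3.1 for regular classes.

**Theorem 4.1.** *Let $\mathcal M$ be regular. Some algorithm is better than uniform on $\mathcal M$ and has $\underline E(\mu)>g(\mu)$ for every $\mu\in\mathcal M$ whose level is free. If $\mathcal M$ is symmetric, it can be chosen consistent.*

Throughout this section $n=\lfloor T/2\rfloor$, and a leftover pull is ignored. We regard the rewards of each arm as an i.i.d. sequence drawn in advance. To *finish uniformly* means to bring both arms to $n$ pulls and return the arm with the larger $\bar X_k(n)$, breaking ties in favor of arm 1.

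### 4.1 Switching on a Near Tie

We first describe a procedure aimed at a single level.

> **Procedure Switch$(a,k,q,\varepsilon,\delta)$.** Let $\tau=\lfloor\varepsilon n\rfloor$.
>
> 1. Bring arm $k$ to $n$ pulls and arm $j$ to $n-\tau$ pulls.
> 2. If $\tau\ge1$ and both $\bar X_k(n)$ and $\bar X_j(n-\tau)$ lie in $[a-\delta,a+\delta]$, then *switch*. Pull arm $k$ another $\tau$ times, and let $Y$ be the average of these new rewards. Return $k$ if $Y>q$, and $j$ otherwise.
> 3. If there is no switch, finish uniformly.

The exponent of the threshold test is
$$e_k(q,\mu)=\begin{cases}d(\min\{q,\mu_k\},\mu_k)&\text{if }1(\mu)=k,\\ d(\max\{q,\mu_k\},\mu_k)&\text{otherwise.}\end{cases}$$
Call a tuple $(a,k,q,\varepsilon,\delta)$ *safe* for $\mathcal M$ if $0<\varepsilon\le\frac12$, $\delta>0$, and
$$d(x,\mu_k)+(1-\varepsilon)d(y,\mu_j)+\varepsilon e_k(q,\mu)\ge2g(\mu)+d(a,\lambda(\mu))+\delta\tag{9}$$
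for all $\mu\in\mathcal M$ and all $x,y\in[a-\delta,a+\delta]\cap[0,1]$.

**Lemma 4.2.** *Let $\mu\in\mathcal M$ have level $\lambda$.*

*(a) There is a constant $C_\mu$ such that, for every safe tuple,*
$$\mathbb P_\mu[\text{the procedure switches and errs}]\le C_\mu\exp\big(-n[2g(\mu)+d(a,\lambda)+\delta]\big).$$

*(b) For every event $\mathcal A$ determined by the first $n$ rewards of each arm,*
$$\mathbb P_\mu[\mathcal A\text{ holds and finishing uniformly errs}]\le e^{-2ng(\mu)}\,\mathbb P_{(\lambda,\lambda)}[\mathcal A].$$

*Proof.* (a) The averages $\bar X_k(n)$, $\bar X_j(n-\tau)$ and $Y$ are independent. Chernoff's inequality bounds the probability by
$$\exp\Big(-\min_{x,y}\big[n\,d(x,\mu_k)+(n-\tau)\,d(y,\mu_j)+\tau e_k(q,\mu)\big]\Big),$$
with $x,y$ as in (9). Use $\varepsilon n-1\le\tau\le\varepsilon n$ and (9), with $\log C_\mu=\max_{k}\max_{y\in[0,1]}d(y,\mu_k)$.

(b) Suppose $\mu_1>\mu_2$, the other case being the same. Let $s=\xi(\mu_1)-\xi(\lambda)>0$. By (1), the likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_{(\lambda,\lambda)}$ on these $2n$ rewards is
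$$\exp\big(-2ng(\mu)+ns(\bar X_1(n)-\bar X_2(n))\big).$$
An error requires $\bar X_1(n)\le\bar X_2(n)$, and the ratio is then at most $e^{-2ng(\mu)}$. ∎

The next lemma turns a gain near one level into safety on the whole class. It allows $a=0$, which is used in Section 5.

**Lemma 4.3.** *Let $\mathcal M$ be regular, $a\in[0,1)$, $q\in(0,1)$ and $k\in\{1,2\}$. Suppose that for some $c,r>0$,*
$$e_k(q,\mu)\ge d(a,\mu_j)+c\qquad\text{for all }\mu\in\mathcal M\text{ with }d(a,\lambda(\mu))\le r.\tag{10}$$
*Then there is an $\varepsilon$ such that $(a,k,q,\varepsilon,\delta)$ is safe for all sufficiently small $\delta>0$.*

*Proof.* By (3), $C=2+2\sup_{\mathcal M}g$ is finite. Set
$$\varepsilon=\frac1{4C(1+1/r)},\qquad\omega=\min\Big\{\varepsilon,\frac{\varepsilon c}{2C(1+r)}\Big\}.$$
Let $H\le\log2$ be the binary entropy. Every $x\in[0,1]$ close enough to $a$ satisfies
$$x\ge(1-\omega)a,\qquad1-x\ge(1-\omega)(1-a),\qquad H(x)\le(1-\omega)H(a)+\omega.$$
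Since $d(x,p)=x\log\frac1p+(1-x)\log\frac1{1-p}-H(x)$, such an $x$ satisfies
$$d(x,p)\ge d(a,p)-\omega\big(1+d(a,p)\big)\qquad\text{for all }p\in(0,1).$$

Fix $\mu\in\mathcal M$ and write $D=d(a,\lambda(\mu))$. By (2),
$$2+d(a,\mu_1)+d(a,\mu_2)=2+2g(\mu)+2D\le C(1+D).$$
For small $\delta$, independently of $\mu$, the left side of (9) therefore exceeds $2g(\mu)+D$ by at least
$$D-\omega C(1+D)+\varepsilon\big(e_k(q,\mu)-d(a,\mu_j)\big).$$
If $D\le r$, this is at least $\varepsilon c-\omega C(1+r)\ge\varepsilon c/2$. If $D>r$, it is at least $D-2\varepsilon C(1+D)\ge D/2\ge r/2$. It remains to take $\delta\le\min\{\varepsilon c,r\}/2$. ∎

**Lemma 4.4.** *Let $\mathcal M$ be regular and let $a$ be a free level with $\mathcal M_a\ne\emptyset$. Then (10) holds for some arm $k$, some $q\in(0,1)\setminus\{a\}$ and some $c,r>0$.*

*Proof.* On the set $\mathcal N=\{\mu\in\mathcal M:d(a,\lambda(\mu))\le1\}$, both $d(a,\mu_1)$ and $d(a,\mu_2)$ are bounded, by (2) and (3). The means are thus bounded away from $0$ and $1$ on $\mathcal N$. Since $\mathcal M$ is closed in $(0,1)^2$, the sets $\mathcal N$ and $\mathcal M_a$ are compact.

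Because $a$ is free and $q^\pm$ are continuous, some arm $k$ satisfies
$$\max\{q^-(\nu):\nu\in\mathcal M_a,\ 1(\nu)\ne k\}<\min\{q^+(\mu):\mu\in\mathcal M_a,\ 1(\mu)=k\},$$
with the conventions $\max\emptyset=0$ and $\min\emptyset=1$. Choose $q\ne a$ strictly between the two sides. By the definition of $q^\pm$, the function $\mu\mapsto e_k(q,\mu)-d(a,\mu_j)$ is positive on $\mathcal M_a$. It is also continuous on $\Lambda$. If (10) failed for all $c,r>0$, compactness of $\mathcal N$ would give a point of $\mathcal M_a$ at which this function is at most zero. ∎

### 4.2 The Algorithm

Let $F$ be the set of free levels $a$ with $\mathcal M_a\ne\emptyset$. By Lemmas 4.3 and 4.4, each $a\in F$ has a safe tuple, which we choose so that
$$\delta\le\varepsilon\qquad\text{and}\qquad3\delta<|q-a|.\tag{11}$$
If $\mathcal M$ is symmetric, the tuple remains safe when $k$ is replaced by the other arm.

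Every open cover of a subset of $\mathbb R$ has a countable subcover. We can thus select finitely or countably many tuples $(a_i,k_i,q_i,\varepsilon_i,\delta_i)$, $i=1,2,\dots$, such that the intervals $I_i=(a_i-\delta_i/2,a_i+\delta_i/2)$ cover $F$.

> **Algorithm 1.**
>
> 1. Pull each arm $n_0=\lfloor n/2\rfloor$ times. Call the arm with the larger average the *leader*, breaking ties in favor of arm 1.
> 2. Let $i$ be the smallest index with $\bar X_1(n_0)\in I_i$. If there is none, finish uniformly.
> 3. If $\mathcal M$ is not symmetric, let $k=k_i$. If it is symmetric, let $k$ be the leader when $q_i<a_i$, and the other arm when $q_i>a_i$.
> 4. Run Switch$(a_i,k,q_i,\varepsilon_i,\delta_i)$, counting the pulls already made.

The last step is feasible because $\varepsilon_i\le\frac12$ gives $n-\tau\ge n_0$.

### 4.3 Proof of Theorem 4.1

*No loss.* Fix $\mu\in\mathcal M$ with level $\lambda$. Let $J_T$ be the set of indices that can be selected with budget $T$. Since $\bar X_1(n_0)$ takes $n_0+1$ values, $|J_T|\le n+1$. Whether the algorithm switches is determined by the first $n$ rewards of each arm. Lemma 4.2 and a union bound over $(i,k)$ give
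$$p_{\mu,T}\le e^{-2ng(\mu)}\Big(\mathbb P_{(\lambda,\lambda)}[\text{no switch}]+2C_\mu\sum_{i\in J_T}e^{-n[d(a_i,\lambda)+\delta_i]}\Big).\tag{12}$$
The factor in parentheses is $O(T)$, so $\underline E(\mu)\ge g(\mu)$.

*Strict gain.* Suppose that $\lambda\in F$. We show that both terms in the parentheses of (12) decay exponentially. Choose $i_0$ with $\lambda\in I_{i_0}$, and $\rho>0$ with
$$[\lambda-\rho,\lambda+\rho]\subset I_{i_0}\qquad\text{and}\qquad4\rho\le\min_{i\le i_0}\delta_i.$$

Assume that $|\bar X_k(m)-\lambda|\le\rho$ for both arms and all $n_0\le m\le n$. The selected index then satisfies $i\le i_0$ and $|a_i-\lambda|<\delta_i/2+\rho$. Both averages tested by the procedure are within $\delta_i/2+2\rho\le\delta_i$ of $a_i$. For large $T$ we also have $\tau\geq 1$, so the algorithm switches. By Hoeffding's inequality,
$$\mathbb P_{(\lambda,\lambda)}[\text{no switch}]\le4(n+1)e^{-2n_0\rho^2}.$$

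Next let $i\in J_T$. If $i\le i_0$, then $\delta_i\ge4\rho$. If $i>i_0$, then $I_i$ contains a point outside $I_{i_0}$, so $|a_i-\lambda|+\delta_i/2>\rho$. In that case $\delta_i>\rho$ or $|a_i-\lambda|>\rho/2$. By Pinsker's inequality, $d(a_i,\lambda)+\delta_i\ge\rho^2/2$ in every case. The sum in (12) is thus at most $(n+1)e^{-n\rho^2/2}$, and $\underline E(\mu)\ge g(\mu)+\rho^2/4$.

*Consistency.* Let $\mathcal M$ be symmetric. Fix any $\pi\in\Lambda$ and put $\eta=|\pi_1-\pi_2|/4$. With probability $1-e^{-\Omega(T)}$, all the following averages are within $\eta$ of $\pi_k$, for both arms $k$:

- $\bar X_k(m)$, for $n_0\le m\le n$;
- the average of rewards $n+1,\dots,n+m$ of arm $k$, for $\eta n-1\le m\le n$.

On this event the leader is the best arm, and finishing uniformly gives the correct answer.

Suppose that the algorithm switches with index $i$. Both means are then within $\delta_i+\eta$ of $a_i$, which forces $\delta_i\ge\eta$. By (11), $\tau\ge\eta n-1$ and
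$$|Y-a_i|\le\delta_i+2\eta\le3\delta_i<|q_i-a_i|.$$
Thus $Y$ lies on the same side of $q_i$ as $a_i$. By the choice of $k$ in Step 3, the algorithm returns the leader. ∎

## 5. Prior Knowledge of the Gap

We now apply the preceding results to the classes $\Lambda_G$. They are symmetric, and by Lemma 2.2(iii) they contain instances of every level.

### 5.1 Proof of Theorem 2.5

*Part (i).* The level $1/2$ is locked by Lemma 2.2(i). Let $a\ne1/2$ and fix an instance of $\Lambda_G$ with level $a$. By Lemma 2.2(ii), the closure of its window contains neither $a$ nor $1-a$. By Lemma 2.2(iii), $\Lambda_G$ contains instances of level $a$ whose windows shrink to one of these two points. Two windows are therefore disjoint, and $a$ is locked. Theorem 3.1 applies at every level.

*Part (ii), unbounded gain.* Let $\Delta_-=\inf G>0$ and $\Delta_+=\sup G<1$. The class $\mathcal M=\Lambda_{[\Delta_-,\Delta_+]}$ is regular and contains $\Lambda_G$. Put $q=\Delta_-/2$. An instance of $\mathcal M$ with means $l<h$ and level $\lambda$ satisfies
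$$l<\lambda\qquad\text{and}\qquad\Delta_-\le h\le\Delta_++\lambda.\tag{13}$$

We check (10) with $a=0$ and $k=1$. Let $d(0,\lambda)\to0$, that is, $\lambda\to0$. The following statements hold uniformly on $\mathcal M$.

- If arm 1 is best, then $e_1(q,\mu)\ge d(q,\Delta_-)>0$, while $d(0,l)\to0$.
- If arm 2 is best, then $e_1(q,\mu)\to\infty$, while $d(0,h)$ stays bounded.

Lemma 4.3 gives a safe tuple $(0,1,q,\varepsilon,\delta)$. By Lemma 4.2, the procedure Switch$(0,1,q,\varepsilon,\delta)$, used on its own, is better than uniform on $\mathcal M$.

Fix $\Delta\in G$ and consider $\mu=(l,l+\Delta)$ with $l<\min\{q,\delta/2,1-\Delta\}$. Take $T$ large enough that $\tau\ge1$. An error after a switch requires $Y>q$. An error without a switch requires $\bar X_1(n)\ge\bar X_2(n)$, together with $\bar X_1(n)>\delta$ or $\bar X_2(n-\tau)>\delta$. As $n-\tau\ge n/2$, this implies $\bar X_1(n)\ge\delta/2$. By Chernoff's inequality,
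$$\underline E(\mu)\ge\tfrac12\min\{\varepsilon\,d(q,l),\ d(\delta/2,l)\}.$$
The right side tends to infinity as $l\to0$, whereas $g(\mu)\le-\log(1-\Delta)$ by (3).

*Part (ii), consistent algorithm.* We show that when $\lambda$ is small, $q$ lies in the window of every instance of $\mathcal M_\lambda$. By (13), $l<q<h$, and $h$ stays in a compact subset of $(0,1)$. Hence
$$d(\lambda,l)\le\lambda\log\frac\lambda l\le\lambda\big(\xi(\lambda)-\xi(l)\big)=\lambda\big(\xi(h)-\xi(\lambda)\big)\to0,$$
while $d(q,h)\ge d(q,\Delta_-)$. This gives $q<q^+$. Likewise $d(q,l)\to\infty$ while $d(\lambda,h)$ stays bounded, so $q>q^-$.

Small levels are thus free in $\mathcal M$. Exchanging successes and failures reflects the windows (see Appendix A), so levels near $1$ are free too. Apply Theorem 4.1.

*Part (iii).* The class is regular, and each level has a single window. By Lemma 2.2(ii), every level other than $1/2$ is free. Apply Theorem 4.1. ∎

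### 5.2 Adaptivity Is Necessary

Call an algorithm *non-adaptive* if $N_1(T)$ is deterministic. Its decision rule is arbitrary and may be tailored to $G$.

**Proposition 5.1.** *For every nonempty $G$, a non-adaptive algorithm that is better than uniform on $\Lambda_G$ has $\overline E\le g$ on $\Lambda$.*

*Proof.* Suppose that $N_1(T)/T\to x\ne1/2$ along a subsequence. Under the environment $\theta_t\equiv1/2$, identity (2) gives, along this subsequence,
$$\frac{K_T(\pi)}T-g(\pi)\to d\big(\tfrac12,\lambda(\pi)\big)+\big(x-\tfrac12\big)\Big(d\big(\tfrac12,\pi_1\big)-d\big(\tfrac12,\pi_2\big)\Big).$$
Take $\Delta\in G$ and $\pi^t=(\frac{1+\Delta}2+t,\frac{1-\Delta}2+t)$. For this instance the limit equals
$$\big(x-\tfrac12\big)\frac{4\Delta t}{1-\Delta^2}+O(t^2),$$
which is negative for a small $t$ of suitable sign. The limit is then also negative for $\pi^{-t}$ with its arms exchanged.

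These two instances belong to $\Lambda_G$ and have different best arms. By Lemma 3.2(a), both answers have probability tending to zero along the subsequence, which is impossible.

Therefore $N_1(T)/T\to1/2$. The constant environments show that the algorithm is balanced at every level, and Lemma 3.5 concludes the proof. ∎

### 5.3 How Precisely Must the Gap Be Known?

For a wide interval of gaps, Theorem 2.5(ii) finds gains at extreme levels. At a fixed level, a small gap must be known to second order. The proof of the next result is in Appendix B.

**Proposition 5.2.** *Fix $a\in(0,1)\setminus\{1/2\}$ and $c>0$, and let*
$$c^*(a)=\frac{|1-2a|}{12\,a(1-a)}.$$
*For all sufficiently small $\Delta$, the level $a$ is free in $\Lambda_{[\Delta,\Delta+c\Delta^2]}$ if $c<c^*(a)$, and locked if $c>c^*(a)$.*

## 6. Related Work and Discussion

We first compare our results with earlier admissibility theorems, then with work on restricted classes of instances. We end with the origin of the techniques.

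### 6.1 Admissibility of Uniform Sampling

The closest work is Wang et al. (2024). Their Theorem 2.2 is Theorem 2.5(i) with $G=(0,1)$. Section 3 follows their plan of first forcing an even allocation and then ruling out a gain. The mechanism is different: they constrain the algorithm through instances approaching the diagonal, while Theorem 3.1 uses four fixed instances that may be far from it. Their Theorem 4.1 states that consistent and stable algorithms have $\overline E\le g$. The consistent algorithms of Theorem 2.5 are therefore not stable.

Kaufmann et al. (2016) showed that a consistent algorithm cannot exceed the exponent of the best static allocation for the instance. That exponent is at most $2g$, so the unbounded gain in Theorem 2.5(ii) requires giving up consistency outside the class. Degenne (2023) proved that no algorithm matches the best static allocation on all two-armed Bernoulli instances. Goldberger (2026) proved the same for three or more arms in one-parameter natural exponential families.

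With at least three Gaussian arms, Imbens, Qin and Wager (2025) showed that batched elimination dominates uniform sampling. Li and Wan (2026) obtain improvements over equal allocation by mixing it with tracking, again with at least three arms. Our gain needs no third arm. It comes from the fact that $d(a,h)\ne d(a,l)$ at levels $a\ne1/2$.

### 6.2 Restricted Classes of Instances

A lower bound on the gap is the indifference zone of Bechhofer (1954), studied for Bernoulli populations by Sobel and Huyett (1957). That literature controls the worst case over the class, whereas we compare exponents instance by instance.

For two simple hypotheses, repeating one well-chosen experiment gives the optimal exponent (Hayashi, 2009; Nitinawarat et al., 2013). This already implies that uniform sampling is beaten on $\{(h,l),(l,h)\}$ when $h+l\ne1$, by sampling a single arm. Nitinawarat et al. also give an example with three hypotheses in which adaptivity helps. In $\Lambda_G$ the level is unknown, and Proposition 5.1 shows that this removes all non-adaptive improvements. We are not aware of an earlier characterization of the classes on which uniform sampling is admissible.

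### 6.3 Techniques

Lemma 3.2 is a standard change of measure. Testing an algorithm against a distribution close in divergence to two competing hypotheses is the classical converse argument in hypothesis testing (Blahut, 1974), which Hayashi (2009) applied to adaptive experiments. Means that vary over the course of the experiment appear in the lower bounds of Komiyama et al. (2022). In our environment, the mean of an arm changes exactly when that arm exceeds half of the budget. This choice makes the lower bound match the threshold test of Section 4.

## 7. Conclusion

The admissibility of uniform sampling in Bernoulli A/B testing survives every indifference zone, but fails once the gap is bounded away from both $0$ and $1$. For regular classes, the windows determine exactly which instances admit an improvement, and one algorithm improves all of them.

Our results concern exponents only. We have not optimized the gain of the consistent algorithm, which may be very small, and finding the largest simultaneous gains is open. For general classes that are not regular, we have proved only the impossibility half of the criterion.

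## Appendix A. Proof of Lemma 2.2

Let $\phi(t)=\log(1+e^t)$ and $\alpha=\xi(a)$. The instances of level $a$ have means
$$h=\phi'(\alpha+s),\qquad l=\phi'(\alpha-s),\qquad s>0.$$

*Existence and continuity.* By (2) with $y=l$, we have $d(l,h)>d(a,l)$. On $[l,h]$, the function $d(\cdot,h)$ decreases strictly and continuously to zero. Hence $q^+$ exists and is unique. The same argument applies to $q^-$, using $d(h,l)>d(a,h)$. Both are continuous in $\mu$, being the unique roots of strictly monotone equations that depend continuously on $\mu$.

*Reflection.* The map $(h,l)\mapsto(1-l,1-h)$ sends $a$ to $1-a$. Since $d(1-y,1-p)=d(y,p)$, it sends $(q^-,q^+)$ to $(1-q^+,1-q^-)$. It thus suffices to treat $a\le1/2$.

*Part (i).* If $a=1/2$, then $h+l=1$ and $d(a,h)=d(a,l)$. Both defining equations are solved by $a$.

*Part (ii).* Let $a<1/2$, so that $\alpha<0$. From $d(a,\phi'(\alpha+t))=\phi(\alpha+t)-\phi(\alpha)-at$ we get
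$$d(a,h)-d(a,l)=\int_0^s(s-u)\big[\phi''(\alpha+u)-\phi''(\alpha-u)\big]\,du.\tag{14}$$
The function $\phi''$ is even and strictly decreasing on $[0,\infty)$, and $|\alpha+u|<|\alpha-u|$ for $u>0$. So $d(a,h)>d(a,l)$, which gives $q^->a$ and $q^+>a$. By (2),
$$d(q^+,l)=d(a,h)+2d(q^+,a)>d(q^-,l),$$
and therefore $q^+>q^-$.

It remains to show that $q^+<1-a$. This is clear if $h\le1-a$. Otherwise, since $h+l<1$, we have $l<1-h<a$. Hence
$$d(1-a,h)=d(a,1-h)<d(a,l)=d(q^+,h),$$
and again $q^+<1-a$.

*Part (iii).* The gap $h-l$ increases strictly and continuously from $0$ to $1$ as $s$ ranges over $(0,\infty)$. As $s\to0$, both $q^\pm\in(l,h)$ tend to $a$. As $s\to\infty$, uniformly in $y\in[0,1]$,
$$d(y,h)=(1-y)s+O(1),\qquad d(y,l)=ys+O(1).$$
The defining equations then give $1-q^+\to a$ and $q^-\to1-a$. ∎

## Appendix B. Proof of Proposition 5.2

By reflection, assume $a<1/2$. Use the parametrization of Appendix A, and put $v=a(1-a)$ and $\beta=1-2a$. Then $\phi''(\alpha)=v$ and $\phi'''(\alpha)=v\beta$. By (14), as $s\to0$,
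$$m(s):=\frac{d(a,h)-d(a,l)}s=\frac{v\beta}3s^2+O(s^4).$$
By (1),
$$
\begin{aligned}
d(q,h)-d(a,l)&=d(q,a)-s\big(q-a-m(s)\big),\\
d(q,l)-d(a,h)&=d(q,a)+s\big(q-a-m(s)\big).
\end{aligned}
$$
For fixed $t\in\mathbb R$, take $q=a+m(s)+ts^3$, which lies in $(l,h)$ for small $s$. Since $d(q,a)\sim(q-a)^2/(2v)$, the two right sides equal $s^4(v\beta^2/18\mp t+o(1))$, respectively. The left sides are monotone in $q$ on $(l,h)$, so
$$q^\pm=a+\frac{v\beta}3s^2\pm\frac{v\beta^2}{18}s^3+o(s^3).$$

The gap is $2vs+O(s^3)$. Gaps in $[\Delta,\Delta+c\Delta^2]$ therefore correspond to $s\in[s_0,s_1]$, where
$$s_0\sim\frac\Delta{2v}\qquad\text{and}\qquad s_1-s_0=2vc\,s_0^2+O(s_0^3).$$
Over this range,
$$
\begin{aligned}
\max q^--\min q^+&=\frac{v\beta}3(s_1^2-s_0^2)-\frac{v\beta^2}9s_0^3+o(s_0^3)\\
&=\frac{4v^2\beta}3\Big(c-\frac\beta{12v}+o(1)\Big)s_0^3.
\end{aligned}
$$
The level is locked exactly when this difference is nonnegative, and $\beta/(12v)=c^*(a)$. ∎
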